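\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sech}{\mathrm{sech}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\convp}{\overset{\P}{\rightarrow}}

\title{A saddlepoint approximation for conditionally independent random variables at non-vanishing cutoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

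\begin{abstract}
For averages of conditionally independent, light-tailed random variables, the Lugannani--Rice formula is known to have vanishing relative error if the cutoff tends to zero, whether or not the summands are smooth or lattice. At other cutoffs the formula can fail. We show that one multiplicative correction repairs it under the same tail assumptions. The correction depends on the tilted law of the sum modulo an effective span, which we define by fitting a lattice to the summands. Our error bound is non-asymptotic and holds from the center of the distribution through the large deviation regime, including at atoms. With a bounded average $q$-th moment, the error in the large deviation regime is $n^{-(q-2)/(3q-4)}$ up to logarithms, and no choice of bounded span improves this exponent. We deduce a necessary and sufficient condition for the uncorrected formula to be accurate, and we compute its limiting error for the sign-flipping test under fixed alternatives.
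\end{abstract}

\section{Introduction}

\subsection{Saddlepoint approximations under tail assumptions alone}

The $p$-values of sign-flipping, bootstrap and conditional randomization tests often take the form
\begin{equation}\label{eq:p}
p_n\equiv\P\left[\left.\frac1n\sum_{i=1}^nW_{in}\ge w_n\ \right|\ \mathcal F_n\right],
\end{equation}
where $\mathcal F_n$ represents the data, the $W_{in}$ are independent and centered given $\mathcal F_n$, and the cutoff $w_n$ is $\mathcal F_n$-measurable. The saddlepoint approximation (SPA) of \citet{LR} replaces resampling by a formula $\hat p_n$. Its classical theory treats smooth and lattice summands separately. Resampling distributions are usually discrete, have data-dependent supports, and belong to neither class.

\citet[Theorem 1]{NRK} avoided this dichotomy. They proved that $p_n=\hat p_n(1+o_\P(1))$ for light-tailed summands with non-degenerate average variance, provided that $w_n\convp0$. More recently, \citet[Theorem 1]{NHRK} obtained a finite-sample bound, which for bounded summands with non-degenerate variance reads
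\begin{equation}\label{eq:known}
p_n=\hat p_n\left(1+O_\P(n^{-1/2}+|w_n|)\right).
\end{equation}
Neither result gives a vanishing error when $w_n$ stays away from zero, and \citet[Section 5]{NRK} leave this large deviation regime open. It is the regime of fixed alternatives, in which the smallest $p$-values occur. There is a real obstruction: already for Bernoulli summands, $p_n/\hat p_n$ need not tend to one \citep{BR}. An approximation valid under tail assumptions alone must therefore respond to the arithmetic of the summands. These may lie on a lattice, close to a lattice, or on a lattice apart from some exceptions, and all of this may change with $n$.

\subsection{Our contributions}

\textbf{We remove the condition $w_n\convp0$ without adding any smoothness or lattice assumption.} To every array we attach an effective span $h_n\ge0$ and a correction factor $\Gamma_n$, determined by the saddlepoint and the tilted law of the sum modulo $h_n$. Theorem~\ref{thm:main} bounds $|p_n/\hat p_n-\Gamma_n|$ in finite samples, in terms of moments only. Under the tail assumptions of \citet{NRK} it gives (Corollary~\ref{cor:main})
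\begin{equation}\label{eq:new}
p_n=\hat p_n\,\Gamma_n\left(1+O_\P\big(n^{-1/2}+|w_n|\,n^{-1/4}\log^5n\big)\right)
\end{equation}
whenever the saddlepoint stays in a compact part of the range allowed by the tails. For sub-exponential summands, $1/4$ can be replaced by any number below $1/3$. Thus \eqref{eq:new} covers large deviations, and it improves the rate in \eqref{eq:known} throughout the moderate deviation regime.

\textbf{We show that the exponent is optimal} for corrections of this form, whichever bounded span is used (Theorem~\ref{thm:sharp}). \textbf{We also give a necessary and sufficient condition for the uncorrected formula to be accurate} (Corollary~\ref{cor:main}(b)). As an example, we find the limit of $p_n/\hat p_n$ for the sign-flipping test under a fixed alternative, assuming only a first moment (Theorem~\ref{thm:sign}).

\subsection{Related work}

Bounds of the type \eqref{eq:known} come from the Berry--Esseen inequality under the tilted measure; see \citet{Robinson}, \citet{Sakhanenko} and \citet{FGL}. Exact large deviation asymptotics, with separate statements for the lattice and non-lattice cases, are due to \citet{BR} for i.i.d.\ sums and to \citet{CS} for general sequences under conditions on characteristic functions. \citet{BM} prove a conditional version for randomly weighted sums. Rates faster than ours are available for summands known to be smooth or lattice \citep{Daniels,Jensen}.

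The closest antecedents of our correction are local limit theorems. \citet{Dolgopyat} and \citet[Chapter 5]{DS} show that if a sequence of summands is a lattice sequence plus a summable perturbation, then its local limit is a periodic measure, namely a lattice counting measure convolved with the law of the perturbation. The form of $\Gamma_n$ comes from this idea. Those limit formulas concern partial sums of one fixed sequence and continuous test functions, and they have no rate. For bounded integer-valued summands, including arrays, \citet{DH} give trigonometric expansions of all orders and criteria in terms of equidistribution of residues. We need an estimate that is uniform over real-valued arrays and applies to a discontinuous test function, so the span has to be constructed for each $n$. Measuring the distance of summands from a lattice is familiar from Littlewood--Offord theory \citep{RV,NV}. Our use of sumsets of level sets of a characteristic function follows \citet{Halasz}, and our use of a differential equation for it follows \citet{Tikhomirov}.

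\subsection{Overview of the paper}

Section~\ref{sec:theory} defines the corrected approximation and states the main results. Section~\ref{sec:sign} treats the sign-flipping test. Section~\ref{sec:proof} derives Theorem~\ref{thm:main} from five lemmas, and Section~\ref{sec:discussion} discusses limitations. The remaining proofs are in the appendices.

\section{A corrected SPA for conditionally independent variables}\label{sec:theory}

Let $W_{1n},\dots,W_{nn}$ be independent and centered given $\mathcal F_n$. We fix a regular conditional distribution; definitions and finite-sample statements apply to each of its realizations. Let
\[
K_n(t)\equiv\frac1n\sum_{i=1}^n\log\E[e^{tW_{in}}\mid\mathcal F_n],\qquad S_n\equiv\sum_{i=1}^nW_{in}-nw_n,\qquad p_n(y)\equiv\P[S_n\ge y\mid\mathcal F_n],
\]
so that $p_n=p_n(0)$. We write $\P_t$ and $\E_t$ for the conditional law tilted by the density $\exp(t\sum_iW_{in}-nK_n(t))$. The summands remain independent under $\P_t$.

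\subsection{Tail assumptions on the summands}

Our asymptotic corollary uses either of the two assumptions of \citet{NRK}. The finite-sample theorem needs neither.

\begin{assumption}[Sub-exponential tails]\label{as:cse}
There are a constant $\beta>0$ and finite $\mathcal F_n$-measurable $\vartheta_n=O_\P(1)$ with $\P[|W_{in}|\ge t\mid\mathcal F_n]\le\vartheta_ne^{-\beta t}$ for all $i$, $n$ and $t>0$.
\end{assumption}

\begin{assumption}[Compact supports]\label{as:ccs}
There are finite $\mathcal F_n$-measurable $\nu_{in}$ with $|W_{in}|\le\nu_{in}$ and $\frac1n\sum_i\nu_{in}^4=O_\P(1)$.
\end{assumption}

\subsection{The saddlepoint approximation and its correction}

We say that the saddlepoint $\hat s_n$ \emph{exists} if $K_n$ is finite on an open interval containing $0$ and $\hat s_n$, $K_n'(\hat s_n)=w_n$, and $\sigma_n^2\equiv nK_n''(\hat s_n)>0$. In that case let $\lambda_n\equiv\hat s_n\sigma_n$ and $r_n\equiv\mathrm{sgn}(\hat s_n)\sqrt{2n(\hat s_nw_n-K_n(\hat s_n))}$. The Lugannani--Rice approximation is
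\[
\hat p_n\equiv1-\Phi(r_n)+\phi(r_n)\left\{\frac1{\lambda_n}-\frac1{r_n}\right\},
\]
with $\hat p_n\equiv1/2$ if $w_n=0$. Fix a moment order $q\ge3$.

\begin{definition}[Moment scale]
A number $b_n>0$ is a \emph{moment scale} if
\begin{equation}\label{eq:scale}
\sum_{i=1}^n\E_t|W_{in}-\E_tW_{in}|^q\le b_n^{q-2}\,nK_n''(t)
\end{equation}
for all $t$ between $0$ and $\hat s_n$ (inclusive) with $|t-\hat s_n|\le1/b_n$.
\end{definition}

By continuity, a moment scale exists whenever the saddlepoint does. Choose one and put
\[
\epsilon_n\equiv\frac{b_n}{\sigma_n},\qquad\gamma\equiv\frac{2(q-2)}{3q-4}\in\Big[\frac25,\frac23\Big),\qquad\eta_n\equiv\epsilon_n^\gamma,\qquad L_n\equiv\log\frac1{\epsilon_n}.
\]
Typically $\epsilon_n$ is of order $n^{-1/2}$, and only the case $\epsilon_n<1$ will matter. We measure how well shifted copies of $h\Z$ fit the tilted summands, at resolution $\delta$, by
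\[
V_n(h,\delta)\equiv\sum_{i=1}^n\min_{a}\,\E_{\hat s_n}\min\left\{1,\frac{\dist(W_{in}-a,h\Z)^2}{\delta^2}\right\},\qquad F_n(h,\delta)\equiv\frac{V_n(h,\delta)+L_n^2}{h^2}.
\]
For $\delta=0$ the loss inside the expectation is $\one(W_{in}-a\notin h\Z)$.

\begin{definition}[Effective span]\label{def:span}
A pair $(h,\delta)\in(0,30b_n]\times[0,\eta_nb_n]$ is \emph{admissible} if $F_n(h,\delta)\le L_n^2/(\eta_nb_n)^2$. If no pair is admissible, set $h_n\equiv0$. Otherwise, let $\delta_n$ be the smallest resolution of an admissible pair, and let $h_n$ be the largest minimizer of $F_n(\cdot,\delta_n)$ on $(0,30b_n]$.
\end{definition}

Admissible pairs have $h\ge\eta_nb_n$. The function $V_n$ is continuous where $\delta>0$, lower semicontinuous everywhere, and equal to the increasing limit of $V_n(h,\delta+1/j)$ as $j\to\infty$. Hence all these extrema are attained, and they are $\mathcal F_n$-measurable if $b_n$ is.

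For $h>0$ and $\hat s_n>0$, with residues taken in $[0,h)$, define
\begin{equation}\label{eq:Gamma}
\Gamma_{n,h}(y)\equiv\frac{\hat s_nh}{1-e^{-\hat s_nh}}\;\E_{\hat s_n}\exp\big\{-\hat s_n\big((S_n-y)\bmod h\big)\big\}.
\end{equation}
Set $\Gamma_{n,h}\equiv1$ if $h=0$ or $\hat s_n\le0$. Our correction is $\Gamma_n(y)\equiv\Gamma_{n,h_n}(y)$, and the factor in \eqref{eq:new} is $\Gamma_n(0)$. From \eqref{eq:Gamma},
\begin{equation}\label{eq:range}
\frac{\hat s_nh}{e^{\hat s_nh}-1}\le\Gamma_{n,h}(y)\le\frac{\hat s_nh}{1-e^{-\hat s_nh}},\qquad\text{so that}\qquad|\Gamma_{n,h}(y)-1|\le\hat s_nh.
\end{equation}

\subsection{Statement of main results}

\begin{theorem}\label{thm:main}
For each $q\ge3$ there are constants $c_q,C_q>0$ with the following property. Suppose that the saddlepoint exists and that $b_n$ is a moment scale with $\epsilon_n\le c_q$. Then $\hat p_n>0$. If $w_n>0$, then
\begin{equation}\label{eq:main}
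\sup_{|y|\le30b_n}\left|\frac{e^{\hat s_ny}p_n(y)}{\hat p_n}-\Gamma_n(y)\right|\le C_q\left(\epsilon_n+\hat s_nb_n\,\epsilon_n^{\gamma}\log^5\frac1{\epsilon_n}\right).
\end{equation}
If $w_n\le0$, then $|p_n/\hat p_n-1|\le C_q\epsilon_n$.
\end{theorem}

The case $y=0$ concerns the probability \eqref{eq:p}. The other values of $y$ cover a full period of the correction. To describe when the correction can be omitted, let
\[
\Delta_n\equiv\sup_I\left|\P_{\hat s_n}[S_n\bmod h_n\in I]-\frac{|I|}{h_n}\right|,
\]
where $I$ runs over the arcs of $\mathbb R/h_n\Z$, and let $\Delta_n\equiv0$ if $h_n=0$. We write $\Omega_\P(1)$ for a sequence whose reciprocal is $O_\P(1)$.

\begin{corollary}\label{cor:main}
Let $\frac1n\sum_i\E[W_{in}^2\mid\mathcal F_n]=\Omega_\P(1)$. Suppose either that Assumption~\ref{as:cse} holds, $0<s_0<\beta$ and $q\ge3$, or that Assumption~\ref{as:ccs} holds, $0<s_0<\infty$ and $q=4$. Suppose that, with probability tending to one, the saddlepoint exists and $|\hat s_n|\le s_0$; this is automatic if $w_n\convp0$. Let $b_n$ be the smallest number satisfying \eqref{eq:scale} for all $|t|\le s_0$.
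\begin{enumerate}
\item[(a)] We have
\[
p_n=\hat p_n\,\Gamma_n(0)\left(1+O_\P\big(n^{-1/2}+|w_n|\,n^{-(q-2)/(3q-4)}\log^5n\big)\right).
\]
\item[(b)] If $w_n>0$, then
\[
\sup_{|y|\le30b_n}\left|\frac{e^{\hat s_ny}p_n(y)}{\hat p_n}-1\right|\convp0\qquad\text{if and only if}\qquad w_nh_n\Delta_n\convp0.
\]
\end{enumerate}
\end{corollary}

The next result shows that the exponent does not come from our choice of span or from our method of proof.

\begin{theorem}\label{thm:sharp}
For each $q\ge3$ there are independent centered two-point variables $W_{in}$ and cutoffs $w_n$ such that $\frac1n\sum_i\|W_{in}\|_\infty^q=O(1)$, $K_n''(0)\asymp1$, $\hat s_n=1$, $\sigma_n\asymp\sqrt n$, a constant is a moment scale, and the following holds. For every $h_{\max}<\infty$ there is $c>0$ such that, for all large even $n$,
\[
\inf_{0\le h\le h_{\max}}\ \sup_{|y|\le1/n}\left|\frac{e^{y}p_n(y)}{\hat p_n}-\Gamma_{n,h}(y)\right|\ge c\,n^{-(q-2)/(3q-4)}.
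\]
\end{theorem}

\subsection{Remarks on Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}

\begin{remark}[Comparison with earlier guarantees]
By \eqref{eq:range}, Theorem~\ref{thm:main} implies $|p_n/\hat p_n-1|\le C(\epsilon_n+|\hat s_n|b_n)$. This contains Theorem~1 of \citet{NRK} and gives the rate \eqref{eq:known}. The correction multiplies the second term by $\epsilon_n^\gamma\log^5(1/\epsilon_n)$. For sub-exponential summands, the corrected error is $O_\P(n^{-1/2})$ whenever $w_n=O_\P(n^{-a})$ with $a>1/6$, while \eqref{eq:known} has this order only for $a\ge1/2$.
\end{remark}

\begin{remark}[Form of the correction]
If $h_n=0$ there is no correction. If $S_n\in h_n\Z$ almost surely, then $\Gamma_n(0)$ is the lattice factor of \citet{BR}. These cases are far from exhaustive. Suppose that, after tilting, $n-1$ summands are shifted fair Bernoulli variables and the last has any fixed bounded law. With a constant moment scale, Definition~\ref{def:span} gives $h_n=1$ for large $n$. Up to a rotation, $S_n\bmod1$ can then have any law on the circle.
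\end{remark}

\begin{remark}[When no correction is needed]
Corollary~\ref{cor:main}(b) lists all the reasons why the uncorrected formula can be accurate: the cutoff is small, the span is small, or the sum is nearly uniform modulo the span. The theorem of \citet{NRK} is the first of these cases.
\end{remark}

\begin{remark}[Technical challenges]
A tail probability is sensitive to atoms, so perturbations of a lattice matter however small they are. No frequency cutoff can therefore be fixed in terms of $n$. Definition~\ref{def:span} handles this by three extremal properties. Minimality of $\delta_n$ spreads the sum at scale $\delta_n$. Minimality of $F_n$ against multiples of $h_n$ confines the peaks of the characteristic function to the dual lattice. The first-order condition in $h$ centers those peaks.
\end{remark}

\section{Application: Sign-flipping test}\label{sec:sign}

\subsection{The SPA for the sign-flipping test}

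Given data $X_1,\dots,X_n$, let $\mathcal F_n\equiv\sigma(X_1,\dots,X_n)$, $W_{in}\equiv\pi_iX_i$ with independent fair signs $\pi_i$, and $w_n\equiv\frac1n\sum_iX_i$. Then $p_n$ is the $p$-value of the sign-flipping test. Here $K_n(t)=\frac1n\sum_i\log\cosh(tX_i)$, and $\hat s_n$ solves
\begin{equation}\label{eq:signsaddle}
\sum_{i=1}^n\frac{X_i}{1+e^{2sX_i}}=0.
\end{equation}
\citet[Theorem 2]{NRK} justify $\hat p_n$ for location alternatives that shrink to the null, with errors having $4+\delta$ moments. We consider fixed alternatives.

\subsection{Guarantees under fixed alternatives}

\begin{theorem}\label{thm:sign}
Let $X_1,X_2,\dots$ be independent copies of $X$, where $0<\E X^-<\E X^+\le\infty$. Let $d$ be the largest positive number with $\P[X\in d\Z]=1$, and let $d=0$ if there is none. Then $\E[X/(1+e^{2sX})]=0$ has a unique root $s_*>0$. Almost surely, $\hat s_n\to s_*$ and
\[
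\frac{p_n}{\hat p_n}\longrightarrow\begin{cases}1&\text{if }d=0,\\[2pt]\dfrac{2ds_*}{1-e^{-2ds_*}}&\text{if }d>0.\end{cases}
\]
\end{theorem}

\begin{remark}
Let $X=\mu+\varepsilon$, where $\mu>0$ and $\varepsilon$ is symmetric and integrable with support $\Z$. Then $d=1/k$ if $\mu=j/k$ in lowest terms, and $d=0$ if $\mu$ is irrational. The uncorrected SPA thus understates the $p$-value by a constant factor at every rational $\mu$, and is asymptotically exact at every irrational $\mu$. The bound \eqref{eq:main} for the corrected SPA does not distinguish between these cases.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We tilt, reduce the theorem to a local limit estimate, and prove that estimate by Fourier inversion near the dual lattice of the effective span. The lemmas are proved in Appendix~\ref{app:lemmas}.

Fix a realization of the conditional law, drop the index $n$, and write $s\equiv\hat s_n$. All definitions respect a change of units, so we take $b=1$. Then $\sigma=1/\epsilon$, $\eta=\sigma^{-\gamma}$ and $L=\log\sigma$. Constants $c$, $C$ and those in $O(\cdot)$ depend only on $q$. We assume that $\sigma$ is large in terms of $q$, and $o(1)$ refers to $\sigma\to\infty$. In this section and in Appendix~\ref{app:lemmas}, $\P$ and $\E$ denote the \emph{tilted} law $\P_s$. The variables $Y_i\equiv W_i-\E W_i$ are independent and centered, and
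\begin{equation}\label{eq:moments}
\sum_iY_i=S_n,\qquad\sum_i\E Y_i^2=\sigma^2,\qquad\sum_i\E|Y_i|^q\le\sigma^2,\qquad\sum_i\E|Y_i|^3\le\sigma^2.
\end{equation}
The last bound follows from the previous two by H\"older's inequality.

\subsection{Reduction to a local limit estimate}

Let $M(x)\equiv(1-\Phi(x))/\phi(x)$, which is of order $1/(1+x)$ for $x\ge0$.

\begin{lemma}\label{lem:LR}
If $s>0$, then $\hat p=\phi(r)M(\lambda)(1+O(1/\sigma))$.
\end{lemma}

The case $s=0$ of the theorem is the Berry--Esseen inequality. If $s<0$, the same inequality, applied to a function of total variation two, gives
\[
1-p=e^{-r^2/2}\,\E\big[e^{|s|S_n}\one(S_n<0)\big]=\phi(r)M(|\lambda|)+O(1/\sigma).
\]
Lemma~\ref{lem:LR} for the variables $-W_i$ gives the same expression for $1-\hat p$. Since $\phi(r)M(|\lambda|)\le1/2$, this settles the case $w_n\le0$.

From now on $s>0$. For $|y|\le31$ put $S\equiv S_n-y$ and $f(z)\equiv e^{-sz}\one(z\ge0)$. Define the periodic measure $\Lambda\equiv h\sum_{j\in\Z}\P[S+jh\in\cdot\,]$, and let $\Lambda$ be Lebesgue measure if $h=0$. Undoing the tilt and summing a geometric series give
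\begin{equation}\label{eq:untilt}
e^{sy}p(y)=\phi(r)\sqrt{2\pi}\,\E f(S),\qquad\Gamma(y)=s\int f\,d\Lambda.
\end{equation}

\begin{proposition}\label{prop:llt}
For $|y|\le30$,
\begin{equation}\label{eq:llt}
\sqrt{2\pi}\,\sigma\,\E f(S)=\sigma M(\lambda)+\int f\,d\Lambda-\frac1s+O\Big(\frac1{1+\lambda}+\eta L^5\Big).
\end{equation}
\end{proposition}

To deduce the theorem, divide \eqref{eq:llt} by $\sigma M(\lambda)$. Since $\eta L^5=O(1)$ and $\lambda=s\sigma$, we get
\[
\frac{e^{sy}p(y)}{\phi(r)M(\lambda)}=1+\frac{\Gamma(y)-1}{\lambda M(\lambda)}+O\Big(\frac1\sigma+s\eta L^5\Big).
\]
We have $1/(\lambda M(\lambda))=1+O(1/\lambda)$, and $|\Gamma(y)-1|\le30\lambda/\sigma$ by \eqref{eq:range}. The first two terms on the right therefore sum to $\Gamma(y)+O(1/\sigma)$. By Lemma~\ref{lem:LR}, replacing $\phi(r)M(\lambda)$ by $\hat p$ adds an error $O((1+s)/\sigma)$. This proves \eqref{eq:main}. The rest of the section proves Proposition~\ref{prop:llt}.

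\subsection{Conditioning on the outliers of the lattice fit}

Suppose that $h>0$, and write $\tau\equiv2\pi/h$, $V\equiv V(h,\delta)$ and $U\equiv V+L^2$. Admissibility gives
\begin{equation}\label{eq:adm}
\delta\le\eta,\qquad\tau\le2\pi/\eta,\qquad U\le900L^2/\eta^2.
\end{equation}
Let $a_i$ be minimizing shifts for the $Y_i$ in the definition of $V$. Write
\[
Y_i=a_i+hZ_i+R_i,\qquad Z_i\in\Z,\quad R_i\in[-h/2,h/2).
\]
Let $G_i\equiv\{|R_i|\le\delta\}$ and $g_i\equiv\P[G_i]$; on $G_i^c$ we call $Y_i$ an outlier. Put
\[
R\equiv\sum_iR_i\one_{G_i},\qquad v^2\equiv\sum_i\E[R_i^2\one_{G_i}],\qquad\kappa\equiv\sum_i\E[Y_iR_i\one_{G_i}].
\]
By the definition of $V$, we have $\sum_i(1-g_i)\le V$ and $v^2\le\delta^2V$. Let $\mathcal G$ be generated by all the $\one_{G_i}$ and $Y_i\one_{G_i^c}$, and let $\mu\equiv\E[S\mid\mathcal G]$ and $\sigma_{\mathcal G}^2\equiv\Var[S\mid\mathcal G]$.

\begin{lemma}\label{lem:fit}
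If $h>0$, then:
\begin{enumerate}
\item[(a)] $\sum_i(1-g_i)\E Y_i^2+\E\mu^2+\E|\sigma_{\mathcal G}^2-\sigma^2|\le CL^2\eta\sigma^2$;
\item[(b)] $\tau>1/4$;
\item[(c)] $\E[R_i\one_{G_i}]=0$ for every $i$, and $|\kappa|\le\delta^2U$.
\end{enumerate}
\end{lemma}

Let $\varphi(t)\equiv\E e^{\ii tS}$. Modulo $h$, the sum $S$ equals $\Theta+R$, where $\Theta\equiv\sum_i(a_i\one_{G_i}+Y_i\one_{G_i^c})-y$ is $\mathcal G$-measurable. Hence, for $\theta\in\tau\Z$,
\begin{equation}\label{eq:Psi}
\varphi(\theta+u)=\E\big[e^{\ii\theta\Theta}\Psi(\theta,u)\big],\qquad\text{where}\quad\Psi(\theta,u)\equiv\E\big[e^{\ii(\theta R+uS)}\mid\mathcal G\big].
\end{equation}
The letter $\theta$ always denotes an element of $\tau\Z$.

\subsection{The peaks of the characteristic function}

We choose a frequency cutoff $T$ as follows. If $h=0$, let $T\equiv1/(10\eta)$. If $h>0$ and $\delta>0$, let $T\equiv1/(10\delta)$. If $h>0$ and $\delta=0$, let $T$ be any number at least $1/(10\eta)$. The next three lemmas locate the peaks of $\varphi$ below $T$, bound the mass of intervals of length $1/T$, and evaluate the integral over each peak.

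\begin{lemma}\label{lem:decay}
If $h=0$, then $|\varphi(u)|\le e^{-L^2/3}$ for $L/\sigma\le|u|\le T$. If $h>0$, $|\theta|\le2T$ and $|u|\le\min(\tau/2,T)$, then
\[
\E|\Psi(\theta,u)|\le e^{-L^2/1000}\qquad\text{unless}\qquad\sigma|u|\le L\ \text{ and }\ v|\theta|\le L.
\]
\end{lemma}

\begin{lemma}\label{lem:conc}
If $h=0$ or $\delta>0$, then $\sigma\P[S\in I]+\Lambda(I)\le CL\eta$ for every closed interval $I$ of length $1/T$.
\end{lemma}

\begin{lemma}\label{lem:peak}
Suppose that $h>0$ and $\tau\le2T$, and define
\[
\Xi(\theta)\equiv\frac{\sigma}{\sqrt{2\pi}}\int_{-\tau/2}^{\tau/2}\Psi(\theta,u)\,du-\Psi(\theta,0).
\]
Then $\E|\Xi(\theta)|\le CL^4\eta$ for $|\theta|\le T$.
\end{lemma}

We call a quantity \emph{negligible} if it is at most $C\sigma^Ce^{-cL^2}$. Such a quantity is $O(1/\sigma)$.

\subsection{Fourier inversion}

Fix an even Schwartz probability density $k$ whose Fourier transform $\hat k$ is nonnegative and supported in $[-1,1]$. Let $f_T$ be the convolution of $f$ with $Tk(T\,\cdot)$. Its Fourier transform is $A(t)\equiv\hat k(t/T)/(s+\ii t)$, which vanishes for $|t|>T$ and satisfies $|A(t)|\le1/|t|$ and $|A'(t)|\le C/t^2$. Fourier inversion and, for $h>0$, Poisson summation give
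\begin{equation}\label{eq:inversion}
\sqrt{2\pi}\,\sigma\,\E f_T(S)=\frac{\sigma}{\sqrt{2\pi}}\int A(t)\varphi(t)\,dt,\qquad\int f_T\,d\Lambda-\frac1s=\sum_{\theta\ne0}A(\theta)\varphi(\theta).
\end{equation}
If $h=0$, we set $\tau=\infty$ and the sum is empty. We split the integral into the cells $|t-\theta|\le\tau/2$, and first prove \eqref{eq:llt} with $f_T$ in place of $f$.

\paragraph{The central cell.}
Since $\min(\tau/2,T)\le C\sigma$, Lemma~\ref{lem:decay} shows that the part $|u|>L/\sigma$ of this cell is negligible. By \citet[Chapter V, Lemma 1]{Petrov} and \eqref{eq:moments},
\[
|\E e^{\ii uS_n}-e^{-\sigma^2u^2/2}|\le16\sigma^2|u|^3e^{-\sigma^2u^2/3}\qquad\text{for }|u|\le1/4.
\]
As $e^{-\ii uy}\hat k(u/T)=1+O(|u|)$, it follows that $|\hat k(u/T)\varphi(u)-e^{-\sigma^2u^2/2}|\le C|u|e^{-\sigma^2u^2/4}$ in this range. Up to negligible terms, the central cell therefore contributes
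\[
\frac\sigma{\sqrt{2\pi}}\int\frac{e^{-\sigma^2u^2/2}}{s+\ii u}\,du+O\left(\sigma\int\frac{|u|e^{-\sigma^2u^2/4}}{|s+\ii u|}\,du\right)=\sigma M(\lambda)+O\Big(\frac1{1+\lambda}\Big).
\]

\paragraph{The other cells.}
Only cells with $|\theta|\le2T$ meet $[-T,T]$, so we may assume that $\tau\le2T$. On such a cell, $|A(\theta+u)-A(\theta)|\le C|u|/\theta^2$. Lemma~\ref{lem:decay} gives $\sigma\int_{|u|\le\tau/2}|u\varphi(\theta+u)|\,du\le CL^2/\sigma$, and Lemma~\ref{lem:fit}(b) gives $\sum_{\theta\ne0}\theta^{-2}\le C$. Replacing $A(\theta+u)$ by $A(\theta)$ thus costs $O(L^2/\sigma)$ in total. By \eqref{eq:Psi}, what remains differs from the sum in \eqref{eq:inversion} by
\begin{equation}\label{eq:twoterms}
\E\Big[\Xi(0)\sum_{\theta\ne0}A(\theta)e^{\ii\theta\Theta}\Big]+\sum_{\theta\ne0}A(\theta)\,\E\big[e^{\ii\theta\Theta}(\Xi(\theta)-\Xi(0))\big].
\end{equation}
We have separated $\Xi(0)$ because $\sum_{\theta\neq0}|A(\theta)|$ can be of order $\log T$, which is not bounded in terms of $\sigma$.

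The inner sum in the first term equals $h\sum_jf_T(\Theta+jh)-\int f_T$. This Riemann sum error is at most $2h$ in absolute value, since $f_T$ has total variation at most two. By Lemma~\ref{lem:peak}, the first term is $O(L^4\eta)$.

For the second term, Lemma~\ref{lem:fit}(c) gives $\E|R|\le v$. Using $Tv\le\sqrt U/10$ and \eqref{eq:adm},
\[
\E|\Xi(\theta)-\Xi(0)|\le(1+\sigma\tau)|\theta|v\le\sigma^3|\theta|/T.
\]
There are at most $8T/\sigma^4$ frequencies with $0<|\theta|\le T/\sigma^4$, so together they contribute $O(1/\sigma)$. Over $T/\sigma^4<|\theta|\le T$ we have $\sum1/|\theta|\le CL$, so these frequencies contribute $O(L^5\eta)$ by Lemma~\ref{lem:peak}. This proves \eqref{eq:llt} for $f_T$ and $|y|\le31$, with a constant independent of $T$.

\paragraph{Removing the smoothing.}
Suppose that $h=0$ or $\delta>0$, and let $m$ be either $\Lambda$ or $\sigma\P[S\in\cdot\,]$. Since $f$ has total variation two, Fubini's theorem and Lemma~\ref{lem:conc} give
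\[
\int|f(z)-f(z-x)|\,m(dz)\le2\sup_{|I|=|x|}m(I)\le CL\eta\,(1+T|x|).
\]
Integrating against $Tk(Tx)\,dx$ yields $\int|f-f_T|\,dm\le CL\eta$, and \eqref{eq:llt} follows.

Suppose instead that $h>0$ and $\delta=0$, and let $T\to\infty$. Then $f_T\to f$ away from zero, and the $f_T(z)$ are dominated by a multiple of $(1+|z|)^{-2}$. So \eqref{eq:llt} holds whenever $\P[S\in h\Z]=0$, which excludes only countably many $y\in[-31,31]$. Both $\E f(S)$ and $\int f\,d\Lambda$ are left-continuous in $y$, so it holds for all $|y|\le30$. Proposition~\ref{prop:llt} and Theorem~\ref{thm:main} follow. \qed

\section{Discussion}\label{sec:discussion}

Tail assumptions suffice for a saddlepoint approximation with vanishing relative error in the large deviation regime. To leading order, the arithmetic of the summands enters only through one span and one distribution on a circle.

Several questions remain. We have not optimized the constants or the power of the logarithm, and the bound is not meant for numerical use at small $n$. The span solves a nonconvex problem in two parameters, and we have not studied how to compute it, or the residue law in \eqref{eq:Gamma}, efficiently in general. Theorem~\ref{thm:sharp} concerns corrections with a single bounded span, and leaves open whether several spans can do better. Finally, our proof uses conditional independence throughout and does not cover permutation tests.

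\appendix

\section{Proofs of supporting lemmas for Theorem~\ref{thm:main}}\label{app:lemmas}

We keep the conventions of Section~\ref{sec:proof}. With $Y_i'$ an independent copy of $Y_i$, let
\[
D(t)\equiv\sum_i\big(1-|\E e^{\ii tY_i}|^2\big)=\sum_i\E\big[1-\cos t(Y_i-Y_i')\big]=\frac12\sum_i\E\big|1-e^{\ii t(Y_i-Y_i')}\big|^2.
\]
These expressions show that $|\varphi|\le e^{-D/2}$, that $D(t)\le\sigma^2t^2$, and that $\sqrt D$ is subadditive. Using $Y_i'$ as a random shift shows, for all $h',\delta'>0$, that
\begin{equation}\label{eq:sym}
V(h',\delta')\le\sum_i\E\min\{1,\dist(Y_i-Y_i',h'\Z)^2/\delta'^2\}.
\end{equation}
When $h>0$, let $\E_i$ denote expectation given $G_i$, and let $\varsigma_i^2$ be the variance of $Y_i$ given $G_i$. Indices with $g_i=0$ are omitted from all expressions involving these.

\subsection{Proof of Lemma~\ref{lem:LR}}

Put $Q(x)\equiv1/x-M(x)$, so that $\hat p=\phi(r)\{M(\lambda)+Q(\lambda)-Q(r)\}$. The standard bounds on the Mills ratio say that $\max(0,x^{-3}-3x^{-5})\le Q(x)\le x^{-3}$. Since $Q'(x)=xQ(x)-x^{-2}$, they give $|Q'(x)|\le\min(x^{-2},3x^{-4})$.

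We have $r^2=2\int_0^st\,nK''(t)\,dt$. Wherever \eqref{eq:scale} holds, H\"older's inequality gives $|K'''(t)|\le K''(t)$. Hence $|\log(nK''(t)/\sigma^2)|\le s-t$ for $\max(0,s-1)\le t\le s$.

If $s\le1$, then $|\log(r/\lambda)|\le s/2$. So $r\ge\lambda/2$ and $|r-\lambda|\le s\lambda=\lambda^2/\sigma$, which gives
\[
|Q(\lambda)-Q(r)|\le C\min(1,\lambda^{-2})/\sigma\le CM(\lambda)/\sigma.
\]
If $s>1$, integration over $[s-1,s]$ gives $r^2\ge\lambda\sigma/e$, and also $\lambda^2\ge\lambda\sigma$. Then $Q(\lambda)+Q(r)\le C(\lambda\sigma)^{-3/2}\le CM(\lambda)/\sigma$. \qed

\subsection{Proof of Lemma~\ref{lem:fit}}

\paragraph{Proof of (a).}
By H\"older's inequality and \eqref{eq:adm}, both $\sum_i\E[Y_i^2\one_{G_i^c}]$ and $\sum_i(1-g_i)\E Y_i^2$ are at most
\[
\sigma^{4/q}V^{1-2/q}\le CL^2\sigma^2(\sigma\eta)^{-2(1-2/q)}=CL^2\sigma^2\eta.
\]
The equality is the identity $2(1-\gamma)(1-2/q)=\gamma$, which determines $\gamma$. Next,
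\[
\Var\,\E[Y_i\mid\mathcal G]=\E[Y_i^2\one_{G_i^c}]+g_i(\E_iY_i)^2.
\]
If $g_i\ge1/2$, the last term equals $(\E[Y_i\one_{G_i^c}])^2/g_i\le\E[Y_i^2\one_{G_i^c}]$. Otherwise it is at most $\E Y_i^2\le2(1-g_i)\E Y_i^2$. This bounds $\Var\,\mu=\sigma^2-\E\sigma_{\mathcal G}^2$, and hence $\E\mu^2=\Var\,\mu+y^2$. Finally, $\sigma_{\mathcal G}^2=\sum_i\one_{G_i}\varsigma_i^2$ and $g_i\varsigma_i^2\le\E Y_i^2$, so $\E|\sigma_{\mathcal G}^2-\E\sigma_{\mathcal G}^2|\le2\sum_i(1-g_i)\E Y_i^2$.

\paragraph{Proof of (b).}
Take two independent copies of $(Y_i,R_i)$ given $G_i$, and let $\nu_i$ be the law of their difference. Put $\nu\equiv\sum_ig_i\nu_i$ and denote the coordinates by $(x,\rho)$. Almost everywhere, $z\equiv(x-\rho)/h$ is an integer and $|\rho|\le2\delta$. By (a) and \eqref{eq:moments},
\begin{equation}\label{eq:nu}
(2-o(1))\sigma^2\le\int x^2d\nu\le2\sigma^2,\qquad\int|x|^3d\nu\le8\sigma^2,\qquad\int\rho^2d\nu\le2v^2.
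\end{equation}
For a real function $\xi$ of $(x,\rho)$, define
\[
\|\xi\|\equiv\Big(\int\dist(\xi,2\pi\Z)^2\,d\nu\Big)^{1/2}.
\]
This quantity satisfies the triangle inequality, depends only on $\xi$ modulo $2\pi$, and is at most the $L^2(\nu)$ norm. Since $\dist(\xi,2\pi\Z)^2\ge\xi^2-|\xi|^3/\pi$, \eqref{eq:nu} implies
\begin{equation}\label{eq:gap}
\|ux\|\ge\sigma|u|\qquad\text{for }|u|\le1/4.
\end{equation}
If $\tau\le1/4$, then $\sigma\tau\le\|\tau x\|=\|\tau\rho\|\le\sqrt2\,\tau v$. This is impossible, because $v\le\delta\sqrt U\le30L$.

\paragraph{Proof of (c).}
The claims are trivial if $\delta=0$. For $\delta>0$, the function
\[
(a',h')\mapsto\frac1{h'^2}\Big(L^2+\sum_i(1-g_i)+\frac1{\delta^2}\sum_i\E\big[(Y_i-a_i'-h'Z_i)^2\one_{G_i}\big]\Big)
\]
is at least $F(h',\delta)$ and equals $F(h,\delta)$ at $(a,h)$. By (b), $h<8\pi<30$, so $(a,h)$ is a local minimum. Differentiating in $a_i'$ gives $\E[R_i\one_{G_i}]=0$. Differentiating in $h'$ gives $h\sum_i\E[Z_iR_i\one_{G_i}]=-\delta^2U$. Thus $\kappa=v^2-\delta^2U\in[-\delta^2U,0]$. \qed

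\subsection{Proof of Lemma~\ref{lem:decay}}

\paragraph{The case $h=0$.}
For $|u|\le1/4$, the inequality $1-\cos t\ge t^2/2-|t|^3/6$ and \eqref{eq:moments} give $D(u)\ge\frac23\sigma^2u^2$. Suppose that $1/4\le u\le T$ and $D(u)\le L^2$, and put $h'\equiv2\pi/u\in[20\pi\eta,8\pi]$. Since $1-\cos ut\ge8\,\dist(t,h'\Z)^2/h'^2$, \eqref{eq:sym} gives $V(h',\eta)\le h'^2L^2/(8\eta^2)$. Then $(h',\eta)$ is admissible, contrary to $h=0$. So $D(u)\ge\frac23L^2$ throughout the stated range.

\paragraph{The case $h>0$.}
Let $\psi_i\equiv\E_ie^{\ii(\theta R_i+uY_i)}$. By independence,
\[
\E|\Psi(\theta,u)|=\prod_i\big(1-g_i(1-|\psi_i|)\big)\le\exp\Big(-\frac12\sum_ig_i(1-|\psi_i|^2)\Big).
\]
The last sum equals $\int(1-\cos(\theta\rho+ux))\,d\nu\ge2\|\theta\rho+ux\|^2/\pi^2$. It therefore suffices to assume
\begin{equation}\label{eq:small}
\|\theta\rho+ux\|\le L/10
\end{equation}
and to deduce that $\sigma^2u^2+v^2\theta^2\le L^2$.

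Put $\alpha\equiv\sqrt U/10\ge L/10$. For $|t|\le2T$ we have $\|t\rho\|\le2\sqrt2\,T\delta\sqrt U\le3\alpha$. So \eqref{eq:small} gives $\|ux\|\le4\alpha$. By Dirichlet's approximation theorem with parameter $4\tau>1$, there are coprime integers $j,d$ such that
\[
1\le d<4\tau\qquad\text{and}\qquad u_0\equiv du-j\tau\in[-1/4,1/4].
\]
Let $t\equiv j\tau/d$, so that $|t|\le|u|+1/4\le2T$. Modulo $2\pi$, the function $u_0x$ equals $d(ux-t\rho)$. By \eqref{eq:gap}, $\sigma|u_0|\le\|u_0x\|\le7d\alpha$. Now
\[
\frac{2\pi jz}{d}=ux-\frac{u_0}{d}x-t\rho,\qquad\text{so}\qquad\Big\|\frac{2\pi jz}d\Big\|\le(4+7\sqrt2+3)\alpha\le17\alpha.
\]
If $d\nmid z$, then $2\pi jz/d$ is at distance at least $2\pi/d$ from $2\pi\Z$. Therefore
\[
\nu(d\nmid z)\le(17\alpha d/2\pi)^2\le d^2U/10.
\]

We claim that $d=1$. By averaging over the second copy in $\nu_i$, we can choose integers $z_i$ with $\P[G_i,\ Z_i\not\equiv z_i\bmod d]\le g_i\nu_i(d\nmid z)$. Fit the lattice $dh\Z$ with shifts $a_i+hz_i$. On $G_i\cap\{Z_i\equiv z_i\bmod d\}$ and on $G_i^c$ the loss does not increase, and elsewhere it is at most one. Hence
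\[
F(dh,\delta)\le\frac{U+d^2U/10}{d^2h^2}.
\]
For $d\ge2$ this is less than $U/h^2=F(h,\delta)$. Since $dh<8\pi<30$, that contradicts the choice of $h$.

Thus $d=1$. As $|u|\le\tau/2$, we get $|u|\le|u-j\tau|\le1/4$. Then \eqref{eq:gap} and \eqref{eq:adm} give $|u|\le4\alpha/\sigma=o(1)$. We have $|\theta\rho|\le2/5$. So $|\theta\rho+ux|\le\pi$ where $|ux|\le2$, and $(\theta\rho+ux)^2\le|ux|^3$ elsewhere. By Lemma~\ref{lem:fit}(c), $\int\rho^2d\nu=2v^2$ and $\int x\rho\,d\nu=2\kappa$. With \eqref{eq:nu}, we obtain
\[
\frac{L^2}{100}\ge\int(\theta\rho+ux)^2d\nu-8|u|^3\sigma^2\ge2v^2\theta^2+(2-o(1))\sigma^2u^2-4|u\theta\kappa|.
\]
Finally,
\begin{equation}\label{eq:kappa}
|\theta\kappa|\le2T\delta^2U\le180L^2/\eta\le180L^2\sigma^{2/3},
\end{equation}
so $4|u\theta\kappa|=o(1)(1+\sigma^2u^2)$. It follows that $\sigma^2u^2+v^2\theta^2\le L^2/100+1\le L^2$. \qed

\subsection{Proof of Lemma~\ref{lem:conc}}

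Since $\hat k\ge0$ is supported in $[-1,1]$, we have $k\ge k(0)\cos1>0$ on $[-1,1]$. Bounding $\one_I$ by a multiple of a translate of $k(T\,\cdot)$ gives Esseen's concentration inequality and, for $h>0$, its periodic version:
\begin{equation}\label{eq:esseen}
\P[S\in I]\le\frac CT\int_{-T}^T|\varphi(t)|\,dt,\qquad\Lambda(I)\le\frac CT\sum_{|\theta|\le T}|\varphi(\theta)|.
\end{equation}
If $h=0$, the lemma follows from the first inequality, Lemma~\ref{lem:decay} and $\Lambda(I)=1/T=10\eta$.

Let $h>0$ and $\delta>0$, and consider the symmetric set
\[
\mathcal B\equiv\{\theta\in\tau\Z:|\theta|\le2T,\ D(\theta)\le4L^2\}.
\]
Write $t\in[-T,T]$ as $\theta+u$, with $\theta$ a nearest point of $\tau\Z$. If $|u|>L/\sigma$, then $|\varphi(t)|$ is negligible by Lemma~\ref{lem:decay}. If $|u|\le L/\sigma$ and $\theta\notin\mathcal B$, then $\sqrt{D(t)}\ge2L-\sigma|u|\ge L$, and $|\varphi(t)|$ is again negligible. By \eqref{eq:esseen} and $\tau>1/4$,
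\[
\sigma\P[S\in I]+\Lambda(I)\le CL|\mathcal B|/T+O(1/\sigma).
\]
It remains to show that $|\mathcal B|\le CT\eta$. This is clear if $\mathcal B=\{0\}$, since $T\eta\ge1/10$. Otherwise $\mathcal B$ generates a group $\tau'\Z$ with $\tau\le\tau'\le2T$.

Write a nonzero $\theta\in\tau'\Z\cap[-2T,2T]$ as a sum of $\ell$ elements of $\mathcal B$, with $\ell$ minimal. The terms can be ordered so that all partial sums $t_0=0,t_1,\dots,t_\ell$ lie in $[-2T,2T]$. Indeed, while terms of both signs remain, add a negative one if the current sum is nonnegative and a positive one otherwise; afterwards the sums move monotonically to $\theta$. The sets $t_{3j}+\mathcal B$, $0\le3j\le\ell$, are disjoint, since otherwise three or more terms could be replaced by two. They lie in $\tau'\Z\cap[-4T,4T]$, which has at most $10T/\tau'$ points. Hence
\[
1\le\ell\le\ell_*\equiv\frac{30T}{\tau'|\mathcal B|}.
\]
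By subadditivity of $\sqrt D$, we get $D(j\tau')\le4\ell_*^2L^2$ for $1\le j\le J\equiv\lfloor2T/\tau'\rfloor$.

For every real $t$,
\[
\frac1J\sum_{j=1}^J(1-\cos jt)\ge c\min\{1,J^2\dist(t,2\pi\Z)^2\}.
\]
For $|t|\le\pi/J$ this follows from $1-\cos jt\ge2j^2t^2/\pi^2$. For $\pi/J<|t|\le\pi$ it follows from $\sum_{j=1}^J\cos jt\le\pi/(2|t|)\le J/2$. Apply it with $t=\tau'(Y_i-Y_i')$, and put $h'\equiv2\pi/\tau'\le h$. Since $J\tau'\ge T=1/(10\delta)$, \eqref{eq:sym} gives $V(h',\delta)\le C\ell_*^2L^2$.

On the other hand, $F(h',\delta)\ge L^2/\eta^2$. Otherwise, by continuity, $h'$ would be admissible at a resolution smaller than $\delta$. Therefore $h'/\eta\le C\ell_*$, which is the bound $|\mathcal B|\le CT\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:peak}}

By Lemma~\ref{lem:decay} and \eqref{eq:adm}, we may assume that $v|\theta|\le L$ and restrict the integral to $|u|\le L/\sigma$, at negligible cost. Put
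\[
\bar Y_i\equiv Y_i-\E_iY_i,\qquad Y_i^*\equiv|\bar Y_i|+\varsigma_i,\qquad\psi_i(u)\equiv\E_ie^{\ii(\theta R_i+u\bar Y_i)}.
\]
Then $\Psi(\theta,u)=e^{\ii u\mu}\prod\psi_i(u)$, where the product is over those $i$ for which $G_i$ occurs. On $G_i$ we have $|\theta R_i|\le1/10$, so
\begin{equation}\label{eq:third}
\sum_ig_i\E_i(Y_i^*)^3\le C\sigma^2,\qquad\sum_ig_i\E_i|\theta R_i|^3\le v^2\theta^2\le L^2.
\end{equation}
By Lemma~\ref{lem:fit}(c), $|1-\psi_i(0)|\le\frac12\E_i(\theta R_i)^2\le1/2$. We can therefore define
\[
\zeta_i\equiv\psi_i'(0)/\psi_i(0),\qquad e_i(u)\equiv\psi_i'(u)-(\zeta_i-u\varsigma_i^2)\psi_i(u).
\]
Let $\chi(w)\equiv\Psi(\theta,w/\sigma)$ and $\zeta\equiv(\ii\mu+\sum_i\one_{G_i}\zeta_i)/\sigma$. The product rule and $|\psi_i|\le1$ give
\begin{equation}\label{eq:ode}
\chi'(w)=(\zeta-w)\chi(w)+\mathcal E(w),\qquad|\mathcal E(w)|\le|w|\,\Big|1-\frac{\sigma_{\mathcal G}^2}{\sigma^2}\Big|+\frac1\sigma\sum_i\one_{G_i}|e_i(w/\sigma)|.
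\end{equation}

\paragraph{The drift.}
From $\psi_i'(0)=\ii\,\E_i[\bar Y_i(e^{\ii\theta R_i}-1)]$ we get
\[
|\zeta_i|\le2\E_i|\bar Y_i\theta R_i|\le\varsigma_i,\qquad\big|\zeta_i+\theta\,\E_i[Y_iR_i]\big|\le\E_i[Y_i^*(\theta R_i)^2].
\]
The second bound, H\"older's inequality, \eqref{eq:third} and \eqref{eq:kappa} give
\[
\Big|\sum_ig_i\zeta_i\Big|\le|\theta\kappa|+C\sigma^{2/3}L^{4/3}\le CL^2\sigma^{2/3}.
\]
By the first bound, the variance of $\sum_i\one_{G_i}\zeta_i$ is at most $\sum_i(1-g_i)\E Y_i^2$. Lemma~\ref{lem:fit}(a) and $\gamma<2/3$ now yield
\[
\E|\zeta|^2\le CL^2\eta+CL^4\sigma^{-2/3}\le CL^2\eta.
\]

\paragraph{The remainder.}
We have $e_i(0)=0$ and
\[
e_i'(u)=\E_i\big[(\varsigma_i^2-\bar Y_i^2)(e^{\ii(\theta R_i+u\bar Y_i)}-1)\big]-(\zeta_i-u\varsigma_i^2)\psi_i'(u).
\]
Since $|\psi_i'|\le\varsigma_i$, this gives $|e_i'(u)|\le C\E_i[(Y_i^*)^2|\theta R_i|]+C|u|\E_i(Y_i^*)^3$. By H\"older's inequality and \eqref{eq:third},
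\[
\sum_ig_i|e_i(u)|\le C|u|\big(\sigma^{4/3}L^{2/3}+|u|\sigma^2\big)\le CL^2\sigma^{1/3}\qquad\text{for }|u|\le L/\sigma.
\]
With Lemma~\ref{lem:fit}(a), we conclude that $\E|\mathcal E(w)|\le CL^3\eta$ for $|w|\le L$.

\paragraph{Solving the equation.}
Define $\mathcal T\xi(w)\equiv\int_0^we^{-(w^2-t^2)/2}\xi(t)\,dt$. The kernel has total mass at most $\min(|w|,2/|w|)\le2$. Equation \eqref{eq:ode} says that $\chi(w)=\chi(0)e^{-w^2/2}+\zeta\mathcal T\chi(w)+\mathcal T\mathcal E(w)$. Substituting this identity into itself gives
\[
\chi(w)-\chi(0)(1+\zeta w)e^{-w^2/2}=\zeta^2\mathcal T^2\chi(w)+\zeta\mathcal T^2\mathcal E(w)+\mathcal T\mathcal E(w).
\]
Recall that $|\chi|\le1$. On the event $|\zeta|\le1$ we bound the right side term by term. On the event $|\zeta|>1$ the left side has modulus at most $3|\zeta|^2$. For $|w|\le L$, the expected modulus is therefore at most
\[
C\,\E|\zeta|^2+C\sup_{|t|\le L}\E|\mathcal E(t)|\le CL^3\eta.
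\]
Now integrate over $[-L,L]$ and divide by $\sqrt{2\pi}$. The term containing $\zeta w$ is odd and vanishes, and the Gaussian mass outside $[-L,L]$ is negligible. This gives $\E|\Xi(\theta)|\le CL^4\eta$. \qed

\section{Proof of Corollary~\ref{cor:main}}

We first show that
\begin{equation}\label{eq:unif}
\sup_{|t|\le s_0}\frac1n\sum_i\E_t|W_{in}-\E_tW_{in}|^q=O_\P(1),\qquad\inf_{|t|\le s_0}K_n''(t)=\Omega_\P(1).
\end{equation}
Under Assumption~\ref{as:ccs}, the first quantity is at most $\frac{16}n\sum_i\nu_{in}^4$. The tilting density of $W_{in}$ is at least $e^{-2s_0\nu_{in}}$, so $\Var_tW_{in}\ge e^{-2s_0\nu_{in}}\Var_0W_{in}$. Keeping only the indices with $\nu_{in}\le a$ gives
\[
K_n''(t)\ge e^{-2s_0a}\Big(K_n''(0)-\frac1{a^2n}\sum_i\nu_{in}^4\Big).
\]
The second claim follows by taking $a$ large.

Under Assumption~\ref{as:cse}, we have $\E_0[(1+|W_{in}|^q)e^{s_0|W_{in}|}]\le C(1+\vartheta_n)$, where $C$ depends on $q,\beta,s_0$. Also $\E_0e^{tW_{in}}\ge1$. This gives the first claim. With $a=\E_tW_{in}$, the Cauchy--Schwarz inequality gives
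\[
(\Var_0W_{in})^2\le\E_0[(W_{in}-a)^2e^{tW_{in}}]\,\E_0[(W_{in}-a)^2e^{-tW_{in}}]\le C(1+\vartheta_n)^4\,\Var_tW_{in}.
\]
Averaging over $i$ yields $K_n''(0)^2\le C(1+\vartheta_n)^4K_n''(t)$, which proves the second claim.

\paragraph{Proof of (a).}
By \eqref{eq:unif}, $K_n''$ is bounded above and away from zero in probability, uniformly on $[-s_0,s_0]$. As $K_n'(0)=0$, a saddlepoint in this interval exists with probability tending to one if $w_n\convp0$. In all cases covered by the corollary, $|\hat s_n|=O_\P(1)|w_n|$ and $|w_n|=O_\P(1)|\hat s_n|$. Also $b_n=O_\P(1)$ and $\epsilon_n=O_\P(n^{-1/2})$, and $\Gamma_n(0)=\Omega_\P(1)$ by \eqref{eq:range}. Now apply Theorem~\ref{thm:main}, noting that $\epsilon^\gamma\log^5(1/\epsilon)$ is increasing for small $\epsilon$.

\paragraph{Proof of (b).}
By Theorem~\ref{thm:main} and the periodicity of $\Gamma_n$, the supremum in (b) equals $\sup_{y\in\mathbb R}|\Gamma_n(y)-1|+o_\P(1)$. Since $\hat s_nh_n=O_\P(1)$, it suffices to prove that
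\begin{equation}\label{eq:twosided}
\frac{\hat s_nh_n\Delta_n}{2+\hat s_nh_n}\le\sup_y|\Gamma_n(y)-1|\le\hat s_nh_n\Delta_n.
\end{equation}
Drop the index $n$, write $s=\hat s_n$, and assume that $h>0$. Let $\Lambda_h\equiv h\sum_j\P_s[S_n+jh\in\cdot\,]$ and $H(y,z)\equiv\Lambda_h([y,z))-(z-y)$ for $y\le z$. Each full period has mass $h$. So the supremum of $|H|$ is $h\Delta$, and it is unchanged by the restriction $z-y\le h$. Applying Fubini's theorem to $\Gamma(y)=s\int_{[y,\infty)}e^{-s(z-y)}\Lambda_h(dz)$ gives
\begin{align*}
\Gamma(y)-1&=s^2\int_0^\infty e^{-st}H(y,y+t)\,dt,\\
sH(y,z)&=\Gamma(y)-\Gamma(z)+s\int_y^z(\Gamma(t)-1)\,dt.
\end{align*}
The first identity gives the upper bound in \eqref{eq:twosided}, and the second gives the lower bound. \qed

\section{Proof of Theorem~\ref{thm:sharp}}

Constants in this section may depend on $q$ and $h_{\max}$. Let $m\sim n^\gamma$ be even, $H\equiv\lceil(n/m)^{1/q}\rceil$ and $\alpha\equiv H+\sqrt2\,n^{-2}$. Put $c_i\equiv\alpha$ for $i\le m$ and $c_i\equiv1$ for $m<i\le n$. Let $W_{in}\equiv c_i(B_i-\E B_i)$, where the $B_i$ are independent Bernoulli variables with means $1/(1+e^{c_i})$. Take $\mathcal F_n$ trivial and $w_n\equiv K_n'(1)$.

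Since $\sum_ic_i^q=O(n)$ and $K_n''\asymp1$ on $[0,1]$, the array has the stated moment properties. Our choice of $m$ balances two quantities:
\[
m^{-1/2}\sim n^{-\gamma/2},\qquad\omega\equiv mH^2/n\sim n^{-\gamma/2}.
\]
Under $\P_1$ the $B_i$ are fair. Thus $S_n=N_1+\alpha N_2$, where $N_1$ and $N_2$ are independent centered symmetric binomial variables with $n-m$ and $m$ trials. Both are integer-valued for even $n$. With $\tilde\sigma^2\equiv(n-m)/4$, we have $\log(\sigma_n/\tilde\sigma)\sim\omega/2$. The de Moivre--Laplace theorem gives, uniformly over integers $u$,
\begin{equation}\label{eq:dml}
\sqrt{2\pi}\,\sigma_n\P_1[N_1=u]=\frac{\sigma_n}{\tilde\sigma}e^{-u^2/(2\tilde\sigma^2)}+O(n^{-1/2}).
\end{equation}
By unimodality, every residue class modulo a positive integer $j$ has probability $1/j+O(n^{-1/2})$ under the law of $N_1$, uniformly in $j$.

Fix $h\in[0,h_{\max}]$ and let $\mathcal E_h$ be the supremum in the theorem. Let $\Lambda_h$ be as in the previous section, with $\Lambda_0$ Lebesgue measure. By \eqref{eq:untilt}, Lemma~\ref{lem:LR} and $\lambda_n=\sigma_n$,
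\[
\frac{p_n(y)}{\hat p_n}=(1+O(n^{-1/2}))\sqrt{2\pi}\,\sigma_n\E_1[e^{-S_n}\one(S_n\ge y)],\qquad e^{-y}\Gamma_{n,h}(y)=\int_{[y,\infty)}e^{-z}\Lambda_h(dz),
\]
where the factor $1+O(n^{-1/2})$ does not depend on $y$. Take differences in $y$ and use $\Lambda_h(I)\le|I|+h$. For every closed interval $I\subset(-1/n,1/n)$, we obtain
\begin{equation}\label{eq:test}
\big|\sqrt{2\pi}\,\sigma_n\P_1[S_n\in I]-\Lambda_h(I)\big|\le C(\mathcal E_h+n^{-1/2}).
\end{equation}
As $\gamma<1$, it suffices to find $I$ for which the left side is at least $cn^{-\gamma/2}$.

\paragraph{Case 1: $h$ is not a positive integer.}
Take $I=\{0\}$. Since $\alpha$ is irrational, the first term in \eqref{eq:test} is $(1+o(1))\P_1[N_2=0]$, which is of order $m^{-1/2}$. If $h=0$, the second term vanishes. If $h>0$, the group $\{(u,j)\in\Z^2:u+\alpha j\in h\Z\}$ embeds in $h\Z$ and so is cyclic.

If this group contains no $(u,0)$ with $u\ne0$, then each value of $N_2$ allows at most one value of $N_1$ with $S_n\in h\Z$. Then $\Lambda_h(I)=O(n^{-1/2})$. Otherwise the group is $u_0\Z\times\{0\}$, where $u_0/h$ is an integer that is at least two. Then
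\[
\Lambda_h(I)=h\,\P_1[N_1\in u_0\Z]\,\P_1[N_2=0]\le\big(\tfrac12+O(n^{-1/2})\big)\P_1[N_2=0].
\]
In each case the left side of \eqref{eq:test} is at least $cm^{-1/2}$.

\paragraph{Case 2: $h$ is a positive integer.}
Take $I=\{z:|z|\le\sqrt2\,n^{-2}\sqrt m/4\}$, and let $E\equiv\{|N_2|\le\sqrt m/4\}$. The probability $\P_1[E]$ is bounded away from zero. We have $S_n\in I+h\Z$ exactly when $E$ occurs and $h$ divides $N_1+HN_2$. Hence $\Lambda_h(I)=\P_1[E]+O(n^{-1/2})$.

Similarly, $S_n\in I$ exactly when $E$ occurs and $N_1=-HN_2$. On $E$ we have $(HN_2)^2/(2\tilde\sigma^2)\le(1+o(1))\omega/8$. By \eqref{eq:dml},
\[
\sqrt{2\pi}\,\sigma_n\P_1[S_n\in I]\ge\big(1+(\tfrac38-o(1))\omega\big)\P_1[E]-O(n^{-1/2}).
\]
The left side of \eqref{eq:test} is therefore at least $c\omega$. \qed

\section{Proof of Theorem~\ref{thm:sign}}

For $s>0$ we have $|X|/(1+e^{2sX})\le X^-+1/s$. The function $s\mapsto\E[X/(1+e^{2sX})]$ is therefore finite and continuous, and it is strictly decreasing. Its limits at $0$ and $\infty$ are $\E X/2\in(0,\infty]$ and $-\E X^-<0$. This gives the root $s_*$. The strong law and the monotonicity of the left side of \eqref{eq:signsaddle} give $\hat s_n\to s_*$. The statements below hold almost surely for all large $n$.

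Take $q=3$. We have $\Var_tW_{in}=X_i^2\,\sech^2(tX_i)$ and $\E_t|W_{in}-\E_tW_{in}|^3\le2|X_i|^3\sech^2(tX_i)$. On $[s_*/2,2s_*]$ the last expression is bounded, and $K_n''$ is bounded above and away from zero. So a large constant $b\ge d$ is a moment scale, and $\epsilon_n\asymp n^{-1/2}$. By Theorem~\ref{thm:main}, $p_n/\hat p_n=\Gamma_n(0)+o(1)$. Whenever $h_n>0$, admissibility gives $\delta_n\le h_n$ and $V_n(h_n,\delta_n)=o(n)$.

\paragraph{The case $d=0$.}
For any random variable $W$ and shift $a$, we have $1-|\E e^{2\pi\ii W/h}|^2\le4\pi^2\,\E\,\dist(W-a,h\Z)^2/h^2$. Applied to the tilted summands, this gives
\[
\frac1n\sum_i\sech^2(\hat s_nX_i)\sin^2(2\pi X_i/h_n)\le\frac{4\pi^2}nV_n(h_n,\delta_n)=o(1)\qquad\text{whenever }h_n>0.
\]
The strong law holds uniformly over compact sets of $(s,h)\in(0,\infty)^2$ for these bounded continuous functions. So any positive limit point $h$ of the bounded sequence $h_n$ satisfies $\E[\sech^2(s_*X)\sin^2(2\pi X/h)]=0$. This means that $X\in(h/2)\Z$ almost surely, which is excluded. Thus $h_n\to0$, and $\Gamma_n(0)\to1$ by \eqref{eq:range}.

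\paragraph{The case $d>0$.}
Here $V_n(2d,0)=0$, so $(2d,0)$ is admissible and $\delta_n=0$. From $F_n(h_n,0)\le F_n(2d,0)$ we get $h_n\ge2d$. Choose finitely many atoms of $X$ that generate the group $d\Z$. If one of them, say $x$, had $2x\notin h_n\Z$, then the indices with $X_i=x$ would contribute at least $cn$ to $V_n(h_n,0)$. This is impossible, so $2d\in h_n\Z$, and hence $h_n=2d$. Finally, $S_n=\sum_i(\pi_i-1)X_i\in2d\Z$, so $\Gamma_n(0)=2d\hat s_n/(1-e^{-2d\hat s_n})$, which has the stated limit. \qed

\end{document}
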